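\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mJ}{{\mathcal J}}
\newcommand{\mC}{{\mathcal C}}
\newcommand{\mR}{{\mathcal R}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}

\title{Flow scalability and weighted $\alpha$-fairness in general networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandwidth allocation is \emph{flow scalable} if it does not change when the numbers of flows on all routes are multiplied by a common factor. Borst, Walton and Zwart studied allocations that maximize a sum of increasing, strictly concave utilities. For marginal utilities with range $(0,\infty)$, they proved that flow scalability forces weighted $\alpha$-fairness in connected networks with two or more links, each carrying local traffic. They conjectured that the topology is irrelevant.

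We prove that a flow scalable, utility maximizing allocation is weighted $\alpha$-fair in every network that is connected once its redundant links are deleted. More generally, this holds on every compact, convex, down-closed capacity set with non-empty interior that is not a product. We need no differentiability, and only half of the range condition: either all marginal utilities vanish at infinity, or all are unbounded at zero. The statement is false if the connectivity condition or this last condition is dropped.

We also determine all flow scalable utility functions of this form, on all such capacity sets and their products, with no range condition. When marginal utilities vanish at infinity and the set is not a product, utilities outside the weighted $\alpha$-fair family occur exactly on scaled polymatroids and on a wider class of sets which admit log-periodic perturbations of $\alpha$-fairness.
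\end{abstract}

\section{Introduction}
The number of flows in a communication network can change by orders of magnitude while the mix of traffic stays much the same. It is reasonable to ask that such a change leaves the bandwidth of every route as it was. This property is called \emph{flow scalability}, and it is a basic assumption in the fluid limit theory of bandwidth sharing, see Gromoll and Williams \cite{GW09}. Following Kelly \cite{Ke97}, one usually models the allocation as the maximizer of a sum of utilities. Which utility functions, then, give a flow scalable allocation?

The weighted $\alpha$-fair utility functions of Mo and Walrand \cite{MoWa00} do. Their summands are the iso-elastic utilities of Arrow \cite{Ar65} and Pratt \cite{Pr64}. Borst, Walton and Zwart \cite{BWZ} proved three converses.\footnote{Our statement numbers and comparisons refer to the arXiv version of \cite{BWZ}, of January 2012.} Their Theorem 5.1 assumes that scaling preserves the ranking of all network states. Their Theorem 7.1 assumes flow scalability on all capacity sets, together with a second scaling property. Their Theorem 6.1 and Corollary 6.1 assume only flow scalability on one given network, and differentiable utilities whose derivatives have range $(0,\infty)$. That network must be connected, with at least two links, and each link must have a route of its own. Their Conjecture 6.1 is that any network is flow scalable if and only if it maximizes a weighted $\alpha$-fair utility function. We know of no later progress on this conjecture.

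Two questions are involved. Must a flow scalable \emph{allocation} be weighted $\alpha$-fair? And must the \emph{utility function} that produced it be weighted $\alpha$-fair? In this paper we answer both, for every topology and every vector of capacities, and also for the general convex capacity sets of wireless and multipath models. Utilities are assumed throughout to be increasing and strictly concave.

Suppose first that marginal utilities vanish at infinity and that the capacity set does not split as a product. Then the answer to the first question is yes. The answer to the second is yes unless the capacity set is what we call an \emph{exchange set}. Roughly, this means that every feasible change of allocation is made up of trades between two routes at a time, at exchange rates which, in suitable units, are integer powers of one number $q\geq1$. On exchange sets there are further flow scalable utility functions, and we find them all. For networks with fixed routing there is a simple test: the utility function is forced to be weighted $\alpha$-fair exactly when two links, whose sets of routes overlap without being nested, can be the only saturated links while all routes are served. If marginal utilities do not vanish at infinity, priority rules appear. We show that every flow scalable allocation then consists of maximizing a weighted throughput and breaking ties by weighted $\alpha$-fairness, with one exponent for each independent part of the remaining problem.

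Our exceptional sets have a history in optimization. For $q=1$ they are the polymatroids of Edmonds \cite{Ed70}, up to a change of units. It is well known that on a polymatroid a whole family of separable objectives shares one optimizer, see Veinott \cite{Ve71}, Fujishige \cite{Fu80} and Groenevelt \cite{Gr91}. So for $q=1$ the sufficiency of our condition is essentially classical. Kruglyak and Setterqvist \cite{KS16} characterized the convex sets on whose translates \emph{all} symmetric separable convex functions share a minimizer, see also \cite{KSS19}. Their special cone property is a close relative of our exchange property with $q=1$. Polyhedra whose edge directions have at most two non-zero entries were studied by Fujishige, Makino, Takabatake and Kashiwabara \cite{FMTK04}. Our main contribution is the necessity: \emph{one} flow scalable utility function outside the weighted $\alpha$-fair family already forces this geometry. From \cite{BWZ} we take the idea of following the effect of a change of scale on marginal utilities until Cauchy's equation appears. There the equation comes from a linear subnetwork. Here it comes from the faces of the normal cones of the capacity set.

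Sections \ref{sec:net} and \ref{sec:util} set out the capacity sets and utility functions that we consider. Section \ref{sec:def} introduces flow scalability and exchange sets. Section \ref{sec:main} contains the main result, Theorem \ref{thm:main}, which treats marginal utilities that vanish at infinity. In Section \ref{sec:fixed}, we specialize it to networks with fixed routing. In Section \ref{sec:priority}, we remove the condition on marginal utilities. We also give a single capacity set on which flow scalability alone characterizes the weighted $\alpha$-fair utility functions.

\section{Network Structure}\label{sec:net}
Let $\mR$ be a finite set of routes, and let $\Lambda=(\Lambda_r:r\in\mR)$ be the vector of their bandwidths. A vector is \emph{positive} if all its entries are strictly positive. We write $e_r$ for the unit vectors, $\one_S$ for the indicator vector of $S\subset\mR$, $\one=\one_\mR$ and $\Lambda(S)=\sum_{r\in S}\Lambda_r$.

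A \emph{capacity set} is a compact convex set $\mC\subset\bR_+^\mR$ that contains a positive vector and is down-closed, meaning that $0\leq\Lambda'\leq\Lambda\in\mC$ implies $\Lambda'\in\mC$. It is \emph{irreducible} if it is not a product $\mC_1\times\mC_2$ over a partition of $\mR$ into two non-empty sets. By splitting repeatedly, we write any capacity set as a product of irreducible ones, its \emph{components}.

A \emph{network with fixed routing} has a finite set of links $\mJ$, capacities $C_j>0$, and a $0$--$1$ matrix $A$ whose row $A_j$ indicates the routes using link $j$. Every route uses some link, and the capacity set is
\begin{equation*}
\mC=\{\Lambda\in\bR_+^\mR: A\Lambda\leq C\}.
\end{equation*}
A link is \emph{redundant} if deleting it does not change $\mC$. Such links can be deleted one at a time until none is left. The network is \emph{connected} if any two routes are joined by a chain of routes in which neighbours share a link.

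A capacity set is a \emph{polymatroid} if it equals $\{\Lambda\geq0:\Lambda(S)\leq f(S)\ \forall S\subset\mR\}$ for a non-decreasing function $f$ with $f(\emptyset)=0$ that is submodular, i.e., $f(S\cup S')+f(S\cap S')\leq f(S)+f(S')$. It is a \emph{scaled polymatroid} if $\{(\kappa_r\Lambda_r)_{r\in\mR}:\Lambda\in\mC\}$ is a polymatroid for some positive vector $\kappa$.

For a compact set $F$, let $h_F(p)=\max_{\Lambda\in F}p\cdot\Lambda$. The \emph{normal cone} at $\Lambda\in\mC$ is
\begin{equation*}
N(\Lambda)=\{p\in\bR^\mR: p\cdot\Lambda=h_\mC(p)\}.
\end{equation*}
Its elements are the route prices that support $\Lambda$. If $\Lambda$ is positive then $N(\Lambda)\subset\bR_+^\mR$, because $\mC$ is down-closed. The \emph{tangent cone} $T(\Lambda)$ is the closure of $\bigcup_{t>0}(\mC-\Lambda)/t$. The cones $N(\Lambda)$ and $T(\Lambda)$ are polar to each other.

We call $n\neq0$ a \emph{regular normal} if $N(\Lambda)=\bR_+n$ for some positive $\Lambda\in\mC$. A closed convex set with non-empty interior is the intersection of its supporting half-spaces at those points where the supporting hyperplane is unique \cite[Theorem 18.8]{Ro70}. If such a point of $\mC$ has $\Lambda_r=0$, its half-space is $\{\Lambda_r\geq0\}$. Hence
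\begin{equation}\label{eq:regular}
\mC=\{\Lambda\geq0: n\cdot\Lambda\leq h_\mC(n)\text{ for all regular normals }n\}.
\end{equation}

\begin{lemma}\label{lem:graph}
Join routes $r$ and $s$ by an edge if $n_rn_s>0$ for some regular normal $n$. Then $\mC$ is irreducible iff this graph is connected. In a network with fixed routing and no redundant links, the regular normals are the positive multiples of the rows of $A$, so $\mC$ is irreducible iff the network is connected.
\end{lemma}
\begin{proof}
If the graph is disconnected, \eqref{eq:regular} displays $\mC$ as a product. If $\mC$ is a product then so is each normal cone, and a product of two cones is a ray only if one factor is $\{0\}$. So no edge crosses the partition.

With fixed routing, the normal cone at a positive point is generated by the rows of the saturated links. If $j$ is not redundant, some $\Lambda\geq0$ violates the constraint of $j$ and no other. The segment from $\Lambda$ to an interior point of $\mC$ contains a positive point of $\mC$ at which only $j$ is saturated. Thus $A_j$ is a regular normal.
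\end{proof}

\section{Network Utility}\label{sec:util}
A flow on route $r$ that receives rate $x$ has utility $U_r(x)$. Our only standing assumption is that each $U_r:(0,\infty)\to\bR$ is increasing and strictly concave. We put $U_r(0)=\lim_{x\downarrow0}U_r(x)\in[-\infty,\infty)$. We write $U_r'$ for the right derivative, which is positive, strictly decreasing and right-continuous, and $\partial U_r(x)=[U_r'(x),U_r'(x-)]$ for the set of supergradients. The extreme marginal utilities are
\begin{equation*}
\ell_r=\lim_{x\to\infty}U_r'(x)\in[0,\infty),\qquad u_r=\lim_{x\downarrow0}U_r'(x)\in(0,\infty].
\end{equation*}
The range condition of \cite{BWZ} requires both $\ell_r=0$ and $u_r=\infty$ for every $r$. Note that
\begin{equation}\label{eq:recession}
\lim_{\eps\downarrow0}\eps\,U_r(c/\eps)=\ell_rc,\qquad c>0.
\end{equation}

With $y_r\geq0$ flows on route $r$, the \emph{network utility function} is
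\begin{equation*}
U(y,\Lambda)=\sum_{r:\,y_r>0}y_rU_r\Big(\frac{\Lambda_r}{y_r}\Big).
\end{equation*}
In \cite{BWZ} this is divided by $\sum_ry_r$, which does not affect maximization over $\Lambda$. For positive $y$, the function $U(y,\cdot)$ has a unique maximizer $\Lambda(y)$ over $\mC$. We call the map $y\mapsto\Lambda(y)$ the \emph{allocation}. We use the usual optimality condition \cite[Theorem 27.4]{Ro70}: for $y\geq0$, a positive $\Lambda\in\mC$ maximizes $U(y,\cdot)$ iff there is a $p\in N(\Lambda)$ with
\begin{equation}\label{eq:kkt}
p_r\in\partial U_r(\Lambda_r/y_r)\ \text{ if }y_r>0,\qquad p_r=0\ \text{ if }y_r=0.
\end{equation}

The \emph{utility function} $U$ is \emph{weighted $\alpha$-fair} if, for some $\alpha>0$ and some positive vector $w$,
\begin{equation*}
U_r'(x)=w_rx^{-\alpha},\qquad x>0,\ r\in\mR.
\end{equation*}
That is, each $U_r(x)$ equals $w_rx^{1-\alpha}/(1-\alpha)$, or $w_r\log x$ if $\alpha=1$, up to its own additive constant. We denote the resulting allocation by $\Lambda^{\alpha,w}(y)$. It is positive, because the marginal utilities are infinite at zero. An \emph{allocation} is \emph{weighted $\alpha$-fair} if there are $\alpha$ and $w$ such that $\Lambda(y)=\Lambda^{\alpha,w}(y)$ for all positive $y$.

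\section{Flow scalability and exchange sets}\label{sec:def}
This section defines the scaling property that we study and the capacity sets that will turn out to be exceptional. The first definition is taken from \cite{BWZ}.

\begin{definition}
The utility function $U$ is \emph{flow scalable} on $\mC$ if $\Lambda(ay)=\Lambda(y)$ for all $a>0$ and all positive $y$.
\end{definition}

We ask nothing of states with empty routes. When $\ell=0$, they follow automatically.

\begin{lemma}\label{lem:empty}
If $\ell=0$ and $U$ is flow scalable on $\mC$, then $U(y,\cdot)$ and $U(ay,\cdot)$ have the same maximizers over $\mC$ for all $y\geq0$ and $a>0$.
\end{lemma}
\begin{proof}
Let $Z=\{r:y_r=0\}$, $y^\eps=y+\eps\one_Z$, and let $\Lambda^*$ be a limit point of $\Lambda(y^\eps)$ as $\eps\downarrow0$. Let $M$ bound all coordinates on $\mC$. For positive $\Lambda\in\mC$,
\begin{equation*}
U(y^\eps,\Lambda)\leq U(y^\eps,\Lambda(y^\eps))\leq U(y,\Lambda(y^\eps))+\sum_{r\in Z}\eps\,U_r(M/\eps).
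\end{equation*}
By \eqref{eq:recession}, $U(y,\Lambda)\leq U(y,\Lambda^*)$. Positive points are dense in $\mC$, so $\Lambda^*$ maximizes $U(y,\cdot)$. Since $\Lambda(ay^\eps)=\Lambda(y^\eps)$, it also maximizes $U(ay,\cdot)$. By strict concavity, the maximizers of either function are the points of $\mC$ that agree with $\Lambda^*$ outside $Z$.
\end{proof}

For $q\geq1$ and a positive vector $\kappa$, define the countable set of \emph{elementary moves}
\begin{equation*}
E=E(q,\kappa)=\{\pm e_r:r\in\mR\}\cup\Big\{\pm\Big(\frac{e_r}{\kappa_r}-q^k\frac{e_s}{\kappa_s}\Big):r\neq s,\ k\in\bZ\Big\}.
\end{equation*}

\begin{definition}
A capacity set $\mC$ is a \emph{$(q,\kappa)$-exchange set} if, at each positive $\Lambda\in\mC$, the tangent cone is the closed convex cone generated by the elementary moves that it contains. Equivalently, by polarity,
\begin{equation}\label{eq:exchange}
N(\Lambda)=\{p:d\cdot p\leq0\text{ for all }d\in E\cap T(\Lambda)\}.
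\end{equation}
It is an \emph{exchange set} if this holds for some $q$ and $\kappa$.
\end{definition}

The next result is a form of the classical exchange characterization of polymatroids, cf.\ \cite{Fu05}. We include a proof because our definition involves only positive points and does not assume that $\mC$ is a polytope.

\begin{proposition}\label{prop:poly}
A capacity set $\mC$ is a $(1,\kappa)$-exchange set iff $\{(\kappa_r\Lambda_r)_{r\in\mR}:\Lambda\in\mC\}$ is a polymatroid.
\end{proposition}
\begin{proof}
After a change of units, $\kappa=\one$. Let $\mC$ be a polymatroid and let $\Lambda\in\mC$ be positive. The cone $N(\Lambda)$ is generated by the indicators of the tight sets, those with $\Lambda(S)=f(S)$. By submodularity, tight sets are closed under union and intersection. Let $p$ belong to the right side of \eqref{eq:exchange}. Then $p\geq0$, and $p_r=0$ if $r$ lies in no tight set. Otherwise, let $S_r$ be the smallest tight set containing $r$. For $s\in S_r$ we have $e_r-e_s\in T(\Lambda)$, so $p_s\geq p_r$. Hence, for $\theta>0$, the level set $\{r:p_r\geq\theta\}$ is a union of sets $S_r$ and is tight. Since $p$ is a non-negative combination of the indicators of its level sets, $p\in N(\Lambda)$. The other inclusion in \eqref{eq:exchange} always holds.

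Conversely, let $\mC$ be a $(1,\one)$-exchange set and put $f(S)=h_\mC(\one_S)$. At a positive point, $N(\Lambda)$ is defined by inequalities of the forms $p_r\geq0$, $p_r\leq0$ and $p_r\leq p_s$. So, together with $p$, it contains the indicator of $\{r:p_r\geq\theta\}$ for each $\theta>0$. In particular, regular normals are multiples of indicators, and \eqref{eq:regular} gives $\mC=\{\Lambda\geq0:\Lambda(S)\leq f(S)\ \forall S\}$. Clearly $f$ is non-decreasing and $f(\emptyset)=0$.

For submodularity, let $p=\one_S+\one_{S'}$ and let $\Lambda$ maximize $p\cdot\Lambda+\eps\sum_r\log\Lambda_r$ over $\mC$. Then $\Lambda$ is positive, and $p^\eps=(p_r+\eps/\Lambda_r)_{r\in\mR}$ lies in $N(\Lambda)$. For $k=1,2$, put $P_k=\{r:p_r\geq k\}$ and $P^\eps_k=\{r:p^\eps_r\geq k\}\supset P_k$. As $p$ is integer valued, $\Lambda_r\leq\eps$ on $P_k^\eps\setminus P_k$. Therefore
\begin{equation*}
f(P_k)\leq f(P_k^\eps)=\Lambda(P_k^\eps)\leq\Lambda(P_k)+|\mR|\eps.
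\end{equation*}
Now $P_1=S\cup S'$, $P_2=S\cap S'$ and $\Lambda(P_1)+\Lambda(P_2)=\Lambda(S)+\Lambda(S')\leq f(S)+f(S')$. Add the two inequalities and let $\eps\downarrow0$.
\end{proof}

We will recognize exchange sets through the linear equations that their prices satisfy.

\begin{definition}
A \emph{price cone} at a positive point $\Lambda\in\mC$ is a set
\begin{equation*}
K=\{p\in N(\Lambda):p\cdot v=0\},\qquad\text{where }v\in T(\Lambda).
\end{equation*}
A \emph{relation} of $K$ is a non-zero vector $d\in K^\perp$ whose support is minimal under inclusion. Its \emph{length} is the size of its support.
\end{definition}

Taking $v=0$ shows that $N(\Lambda)$ is itself a price cone. We record three elementary facts. First, the relations span $K^\perp$: any non-zero vector of $K^\perp$ can have its support reduced by subtracting a multiple of a relation. Second, if a relation $d$ has support $I$, then the projection of $\spn K$ on $\bR^I$ is the whole hyperplane orthogonal to $d$, because every vector of $K^\perp$ supported in $I$ is a multiple of $d$. Third, if $|I|\geq2$ then no coordinate in $I$ vanishes identically on $K$. As $K\subset\bR_+^\mR$, a relation of length two therefore says that $p_s=\lambda p_r$ on $K$ for some $\lambda>0$.

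\begin{lemma}\label{lem:geometry}
If every relation of every price cone of $\mC$ is a multiple of a vector in $E(q,\kappa)$, then $\mC$ is a $(q,\kappa)$-exchange set.
\end{lemma}
\begin{proof}
Fix a positive $\Lambda\in\mC$, and write $N=N(\Lambda)$ and $L=\spn N$. Given $z\notin N$, we must find $d\in E\cap T(\Lambda)$ with $d\cdot z>0$. The space $L^\perp\subset T(\Lambda)$ is spanned by vectors of $E$, and $E=-E$. This settles the case $z\notin L$.

Let $z\in L\setminus N$. For each price cone $K$, the space $K^\perp$ is spanned by finitely many vectors of $E$. So only countably many subspaces arise as $\spn K$. We can therefore choose $p$ in the relative interior of $N$ such that
\begin{equation}\label{eq:generic}
p\notin\spn K+\bR z\quad\text{for all price cones $K$ at $\Lambda$ with }\dim K\leq\dim L-2.
\end{equation}
The open segment from $p$ to $z$ meets the relative boundary of $N$ at a point $\hat p$. Take a non-zero $v\in L$ that supports $N$ at $\hat p$. Then $v\in T(\Lambda)$, $v\cdot\hat p=0$ and $v\cdot p<0$, so $v\cdot z>0$. The price cone $K=N\cap v^\perp$ contains $\hat p$, and hence $p\in\spn K+\bR z$. By \eqref{eq:generic}, $\spn K=L\cap v^\perp$.

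Choose $d\in E\cap K^\perp$ with $d\notin L^\perp$. As linear functions on $L$, $d$ and $v$ have the same kernel. After a change of sign, $d$ is a positive multiple of $v$ on $L$. Thus $d\in T(\Lambda)$ and $d\cdot z>0$.
\end{proof}

\section{Flow scalability and weighted $\alpha$-fairness}\label{sec:main}
We now come to the main result. It identifies both the flow scalable allocations and the utility functions that produce them.

\begin{theorem}\label{thm:main}
Let $\mC$ be an irreducible capacity set, and suppose that $U_r'(x)\to0$ as $x\to\infty$ for every $r\in\mR$. The following are equivalent.
\begin{itemize}
\item[i)] $U$ is flow scalable on $\mC$.
\item[ii)] The allocation $\Lambda(\cdot)$ is weighted $\alpha$-fair.
\item[iii)] Either the utility function $U$ is weighted $\alpha$-fair, or, for some $q\geq1$ and positive $\kappa$, the set $\mC$ is a $(q,\kappa)$-exchange set and
\begin{equation}\label{eq:form}
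U_r'(x)=\kappa_r\,\psi\Big(\frac{w_rx^{-\alpha}}{\kappa_r}\Big),\qquad x>0,\ r\in\mR.
\end{equation}
Here $\alpha>0$, $w$ is positive, and $\psi:(0,\infty)\to(0,\infty)$ is strictly increasing with $\psi(qz)=q\psi(z)$ for all $z>0$.
\end{itemize}
In both cases of iii), the allocation is $\Lambda^{\alpha,w}$.
\end{theorem}

The proof follows the effect of a change of scale on prices. Suppose $\ell=0$. For $0<\xi<u_r$, let $D_r(\xi)$ be the unique $x$ with $\xi\in\partial U_r(x)$, the demand of a flow at price $\xi$. The function $D_r$ is continuous and non-increasing, $D_r(U_r'(x))=x$, and $D_r(\xi)\to\infty$ as $\xi\downarrow0$. For $a>0$, define
\begin{equation*}
\phi_a^r(\xi)=U_r'\big(aD_r(\xi)\big)\quad\text{for }0<\xi<u_r,\qquad\phi_a^r(0)=0.
\end{equation*}
This function is non-decreasing and is continuous at $0$. On the box $B=\prod_r[0,u_r)$, put $\phi_a(p)=(\phi_a^r(p_r))_{r\in\mR}$. The first of two lemmas shows that $\phi_a$ preserves price cones. The second converts each relation into a functional equation.

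\begin{lemma}\label{lem:invariant}
Suppose $\ell=0$ and $U$ is flow scalable on $\mC$. Then $\phi_a(K\cap B)\subset K$ for every price cone $K$ and every $a>0$.
\end{lemma}
\begin{proof}
Call $a$ \emph{generic} for $p\in B$ if $U_r'$ is continuous at $aD_r(p_r)$ whenever $p_r>0$. All but countably many $a$ are generic, and for these $\phi_a$ is continuous at $p$. Since $a\mapsto\phi_a(p)$ is right-continuous and $K$ is closed, it suffices, for each $p\in K\cap B$, to treat generic $a$.

First let $K=N(\Lambda)$. Put $y_r=\Lambda_r/D_r(p_r)$ if $p_r>0$, and $y_r=0$ otherwise. By \eqref{eq:kkt}, $\Lambda$ maximizes $U(y,\cdot)$. By Lemma \ref{lem:empty}, it maximizes $U(y/a,\cdot)$. For generic $a$, the only vector that satisfies \eqref{eq:kkt} for $y/a$ is $\phi_a(p)$. So $\phi_a(p)\in N(\Lambda)$. This proves the lemma for normal cones at positive points, for all $a$.

Now let $K=N(\Lambda)\cap v^\perp$ with $v\in T(\Lambda)$, and let $p\in K\cap B$. For $t>0$, let $\Lambda^t$ be the point of $\mC$ nearest to $\Lambda+t(v+p)$ in the Euclidean norm, and put
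\begin{equation*}
v^t=\frac{\Lambda^t-\Lambda}{t},\qquad p^t=v+p-v^t\in N(\Lambda^t).
\end{equation*}
We claim that $v^t\to v$ as $t\downarrow0$. This is a case of the directional differentiability of projections \cite{Za71}, and it can be checked directly. The point $v^t$ is the nearest point to $v+p$ in $\mC_t=(\mC-\Lambda)/t$. As $p\cdot v=0$ and $p\cdot v^t\leq0$,
\begin{equation*}
|v-v^t|^2+|p|^2\leq|v+p-v^t|^2\leq\big(|p|+\operatorname{dist}(v,\mC_t)\big)^2.
\end{equation*}
The sets $\mC_t$ increase as $t\downarrow0$ and their union is dense in $T(\Lambda)$. So the right side tends to $|p|^2$, which proves the claim.

It follows that $p^t\to p$. For small $t$, the point $\Lambda^t$ is positive and $p^t\in B$. By the first case, $\phi_a(p^t)\in N(\Lambda^t)$, so $\phi_a(p^t)\cdot v^t\geq0$. For $a$ generic for $p$, we may let $t\downarrow0$ to get $\phi_a(p)\cdot v\geq0$. But $\phi_a(p)\in N(\Lambda)$, so also $\phi_a(p)\cdot v\leq0$. Hence $\phi_a(p)\in K$.
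\end{proof}

We call a function a \emph{power} if it has the form $cx^{-\alpha}$ with $c,\alpha>0$.

\begin{lemma}\label{lem:relations}
Suppose $\ell=0$ and $U$ is flow scalable on $\mC$. Let $K$ be a price cone.
\begin{itemize}
\item[a)] If $K$ has a relation $p_s=\lambda p_r$ of length two, then there is a $\rho>0$ such that $U_s'(\rho x)=\lambda U_r'(x)$ for all $x>0$.
\item[b)] If $K$ has a relation of length at least three, then $U_r'$ is a power for each $r$ in its support.
\end{itemize}
\end{lemma}
\begin{proof}
a) Take $p\in K\cap B$ with $p_r>0$. Lemma \ref{lem:invariant} gives $U_s'(aD_s(p_s))=\lambda U_r'(aD_r(p_r))$ for all $a>0$. Put $\rho=D_s(p_s)/D_r(p_r)$.

b) Let $d$ be the relation, $I$ its support, and $r,s,s'$ distinct elements of $I$. Take $p\in B$ in the relative interior of $K$. Then $p_i>0$ for $i\in I$. Fix $a>0$ and $0<\mu\leq1$, and put $z=\mu p$. The set $K\cap B$ is a neighbourhood of $z$ in $\spn K$. So its projection on $\bR^I$ is a neighbourhood of $(z_i)_{i\in I}$ in the hyperplane orthogonal to $d$. For $i\in I$ and small $\xi$, define
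\begin{equation*}
f_i(\xi)=d_i\big[\phi_a^i(z_i+\xi/d_i)-\phi_a^i(z_i)\big].
\end{equation*}
By Lemma \ref{lem:invariant}, $d\cdot\phi_a$ vanishes on $K\cap B$. Therefore, for all small $\xi$ and $\eta$,
\begin{equation*}
f_r(\xi)+f_s(\eta)+f_{s'}(-\xi-\eta)=0.
\end{equation*}
This is a local Pexider equation, cf.\ \cite{Ac66}. Setting one variable to zero gives $f_r(\xi)=-f_{s'}(-\xi)=f_s(\xi)$, so $f_r(\xi+\eta)=f_r(\xi)+f_r(\eta)$ near zero. Since $f_r$ is monotone, it is linear near zero. Thus $\phi_a^r$ is affine near $\mu p_r$. As $\mu$ was arbitrary, $\phi_a^r$ is affine on $(0,p_r]$. It tends to zero at zero, so $\phi_a^r(\xi)=b(a)\xi$ on this interval.

Choose $x_0$ with $U_r'(x_0)\leq p_r$. We have shown that
\begin{equation*}
U_r'(ax)=b(a)U_r'(x),\qquad a>0,\ x\geq x_0.
\end{equation*}
Taking $x$ so large that $x\geq x_0$ and $a'x\geq x_0$ gives $b(aa')=b(a)b(a')$. Also $b(a)=U_r'(ax_0)/U_r'(x_0)$ is positive and strictly decreasing. Hence $b(a)=a^{-\alpha}$ for some $\alpha>0$, and $U_r'(ax_0)=a^{-\alpha}U_r'(x_0)$ for all $a>0$.
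\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For a weighted $\alpha$-fair utility function, replacing $y$ by $ay$ multiplies the vector $p$ in \eqref{eq:kkt} by $a^\alpha$. So ii) implies i).

Next, we show that iii) implies ii). Only the case \eqref{eq:form} needs proof. Let $\Lambda=\Lambda^{\alpha,w}(y)$, and put
\begin{equation*}
p_r=w_r(\Lambda_r/y_r)^{-\alpha},\qquad\hat p_r=U_r'(\Lambda_r/y_r)=\kappa_r\psi(p_r/\kappa_r).
\end{equation*}
Both vectors are positive, and $p\in N(\Lambda)$. Since
\begin{equation*}
\frac{\hat p_r}{\kappa_r}-q^k\frac{\hat p_s}{\kappa_s}=\psi\Big(\frac{p_r}{\kappa_r}\Big)-\psi\Big(q^k\frac{p_s}{\kappa_s}\Big),
\end{equation*}
the numbers $d\cdot\hat p$ and $d\cdot p$ have the same sign for every $d\in E$. By \eqref{eq:exchange}, $\hat p\in N(\Lambda)$. So $\Lambda(y)=\Lambda^{\alpha,w}(y)$.

It remains to prove that i) implies iii). We first show that all marginal utilities are rescalings of one function. If a regular normal $n$ has $n_rn_s>0$ with $r\neq s$, then the price cone $\bR_+n$ has the relation $p_s=(n_s/n_r)p_r$. Lemma \ref{lem:relations} a) gives
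\begin{equation}\label{eq:edge}
U_s'(\rho x)=\frac{n_s}{n_r}U_r'(x),\qquad x>0,
\end{equation}
for some $\rho>0$. The graph of Lemma \ref{lem:graph} is connected. So, if $g$ is the marginal utility of one fixed route, there are positive vectors $\kappa$ and $c$ with
\begin{equation}\label{eq:common}
U_r'(x)=\kappa_r\,g(x/c_r),\qquad x>0,\ r\in\mR.
\end{equation}
If $g$ is a power, then $U$ is weighted $\alpha$-fair and we are done. From now on, suppose that $g$ is not a power.

We next find the symmetries of $g$. Let $G$ be the set of $\gamma>0$ for which there is a $\rho(\gamma)>0$ with $g(\rho(\gamma)x)=\gamma g(x)$ for all $x>0$. This is a multiplicative group. As $g$ is strictly decreasing, $\rho(\gamma)$ is unique and $\rho$ is a strictly decreasing homomorphism. For $\gamma,\gamma'>1$ in $G$ and positive integers $m,m'$, we thus have $\gamma^m\leq(\gamma')^{m'}$ iff $\rho(\gamma)^m\geq\rho(\gamma')^{m'}$. So $\log\rho(\gamma)/\log\gamma$ is a negative constant on $G\setminus\{1\}$. Call it $-1/\alpha$, and take $\alpha=1$ if $G=\{1\}$. Then
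\begin{equation*}
g(\gamma^{-1/\alpha}x)=\gamma g(x),\qquad\gamma\in G,\ x>0.
\end{equation*}
If $G$ were dense in $(0,\infty)$, the monotone function $g$ would agree with $g(1)x^{-\alpha}$ on a dense set, and hence everywhere. So $G$ is not dense, and therefore $G=\{q^k:k\in\bZ\}$ for some $q\geq1$. Put $\psi(z)=g(z^{-1/\alpha})$ and $w_r=\kappa_rc_r^\alpha$. Then $\psi$ is strictly increasing, $\psi(qz)=q\psi(z)$, and \eqref{eq:common} becomes \eqref{eq:form}.

Finally, we show that $\mC$ is a $(q,\kappa)$-exchange set. Consider any relation of any price cone. By \eqref{eq:common}, no $U_r'$ is a power. So, by Lemma \ref{lem:relations} b), the relation has length at most two. If its length is one, it is a multiple of some $e_r$. Otherwise it reads $p_s=\lambda p_r$, and Lemma \ref{lem:relations} a) with \eqref{eq:common} gives
\begin{equation*}
\kappa_s\,g(\rho x/c_s)=\lambda\kappa_r\,g(x/c_r),\qquad x>0.
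\end{equation*}
Hence $\lambda\kappa_r/\kappa_s\in G$, and the relation is $p_s/\kappa_s=q^kp_r/\kappa_r$ for some $k\in\bZ$. In both cases it is a multiple of an elementary move. Lemma \ref{lem:geometry} completes the proof.
\end{proof}

\begin{corollary}\label{cor:rigid}
Let $\mC$ be irreducible. There is a flow scalable utility function on $\mC$ that has $\ell=0$ and is not weighted $\alpha$-fair iff $\mC$ is an exchange set. It can then be chosen so that each $U_r'$ is smooth with range $(0,\infty)$.
\end{corollary}
\begin{proof}
Necessity is part of Theorem \ref{thm:main}. For sufficiency, use \eqref{eq:form} with $\psi(z)=z+z^2$ if $q=1$. If $q>1$, use
\begin{equation*}
\psi(z)=z\exp\Big(\eps\sin\frac{2\pi\log z}{\log q}\Big),\qquad0<\eps<\frac{\log q}{2\pi}.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
The case $q>1$ is needed. Consider $\mC=\{\Lambda\in\bR_+^2:\Lambda_1+2\Lambda_2\leq3,\ 2\Lambda_1+\Lambda_2\leq3\}$. Its normal cones at positive points are $\{0\}$, the rays through $(1,2)$ and $(2,1)$, and the cone between these rays. So it is an irreducible $(2,\one)$-exchange set. It is not a scaled polymatroid, since the positive regular normals of a scaled polymatroid are all multiples of $\kappa$.
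\end{remark}

We can now say exactly on which capacity sets the conjecture of \cite{BWZ} holds when marginal utilities vanish at infinity.

\begin{corollary}\label{cor:product}
Let $\mC$ be any capacity set, and consider utility functions with $\ell=0$.
\begin{itemize}
\item[a)] $U$ is flow scalable iff its allocation is weighted $\alpha$-fair on each component of $\mC$, with an exponent that may depend on the component.
\item[b)] Every flow scalable $U$ has a weighted $\alpha$-fair allocation on $\mC$ iff at most one component of $\mC$ is not a scaled polymatroid.
\end{itemize}
\end{corollary}
\begin{proof}
The maximization separates over components, so a) follows from Theorem \ref{thm:main}.

On a component that is a scaled polymatroid, apply \eqref{eq:form} with $q=1$ and $\psi(z)=z^{\beta/\alpha}$. This shows that a weighted $\alpha$-fair allocation there is also weighted $\beta$-fair, for every $\beta>0$ and suitable weights. So, if there is at most one other component, one exponent serves for all.

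Conversely, suppose $\Lambda^{\alpha,w}=\Lambda^{\beta,w'}$ on some component, with $\alpha\neq\beta$. The sum of the two utility functions has the same allocation, so it is flow scalable. Its marginal utilities $U_r'(x)=w_rx^{-\alpha}+w_r'x^{-\beta}$ are not powers. By Theorem \ref{thm:main}, the component is a $(q,\kappa)$-exchange set and $U_r'(\rho x)=qU_r'(x)$ for some $\rho$ and all $x$. Thus $\rho^{-\alpha}=\rho^{-\beta}=q$, so $q=1$, and the component is a scaled polymatroid by Proposition \ref{prop:poly}. Hence, if two components are not scaled polymatroids, giving them exponents $1$ and $2$ yields a flow scalable allocation that is not weighted $\alpha$-fair for any single $\alpha$.
\end{proof}

\section{Scalability and weighted $\alpha$-fairness in Networks with Fixed Routing}\label{sec:fixed}
In this section, we return to the networks of \cite{BWZ}. Here the only exceptional capacity sets are polymatroids, and they can be recognized by examining two links at a time.

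Two links $j$ and $j'$ \emph{cross} if there is a route $r_0$ using both, a route $r_1$ using $j$ but not $j'$, and a route $r_2$ using $j'$ but not $j$. They form a \emph{crossing bottleneck} if, in addition, they are the only saturated links at some positive $\Lambda\in\mC$. For each pair of links, this can be decided by one linear program.

\begin{theorem}\label{thm:fixed}
Consider a connected network with fixed routing and no redundant links, and suppose that $U_r'(x)\to0$ as $x\to\infty$ for every $r\in\mR$. Then $U$ is flow scalable iff its allocation is weighted $\alpha$-fair. Moreover, exactly one of the following holds.
\begin{itemize}
\item[i)] The network has a crossing bottleneck. In this case, $U$ is flow scalable iff $U$ is a weighted $\alpha$-fair utility function.
\item[ii)] The capacity set is a polymatroid. In this case, $U$ is flow scalable iff $U_r'(x)=g(x/c_r)$ for one function $g$ and a positive vector $c$.
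\end{itemize}
\end{theorem}
\begin{proof}
The first assertion follows from Lemma \ref{lem:graph} and Theorem \ref{thm:main}. Regular normals are multiples of $0$--$1$ vectors, so the factor in \eqref{eq:edge} is $1$. Thus any flow scalable $U$ satisfies \eqref{eq:common} with $\kappa=\one$. On a polymatroid this condition is also sufficient, by Proposition \ref{prop:poly} and Theorem \ref{thm:main} with $q=\alpha=1$, $w=c$ and $\psi(z)=g(1/z)$.

At a crossing bottleneck, the normal cone is $\{\mu A_j+\nu A_{j'}:\mu,\nu\geq0\}$. It has the relation $p_{r_0}=p_{r_1}+p_{r_2}$, of length three. So, by Lemma \ref{lem:relations} b) and \eqref{eq:common}, any flow scalable $U$ is weighted $\alpha$-fair. This proves the descriptions of the utility functions in i) and ii). As the descriptions differ, the two cases exclude each other.

It remains to show that a network whose capacity set is not a polymatroid has a crossing bottleneck. Since $\mC$ is a polytope, $N(\Lambda)\cap v^\perp=N(\Lambda+tv)$ for $v\in T(\Lambda)$ and small $t>0$. So the price cones are just the normal cones at positive points, and every face of a price cone is a price cone. They are generated by $0$--$1$ vectors, so a relation of length at most two reads $p_r=0$ or $p_r=p_s$. By Lemma \ref{lem:geometry} and Proposition \ref{prop:poly}, some price cone $K$ must therefore have a relation $d$ whose support $I$ has $|I|\geq3$. Choose such a $K$ of least dimension. Let $L=\spn K$ and let $\pi:L\to\bR^I$ be the projection, so that $\dim\pi(L)=|I|-1$.

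Let $L'$ be the span of a facet of $K$. By minimality, $L'$ is defined by equations $p_r=0$ and $p_r=p_s$. So $L'$ has a basis of indicators of disjoint sets, and then so does $\pi(L')$. The latter indicators are orthogonal to $d$, so each of their sets has at least two elements. Hence
\begin{equation}\label{eq:half}
\dim\pi(L')\leq|I|/2<|I|-1.
\end{equation}
Because $L'$ is a hyperplane in $L$ and $\pi(L')\neq\pi(L)$, we have $\ker\pi\subset L'$. The polyhedral cone $K$ contains no line, so the spans of its facets meet only in $0$. Thus $\pi$ is injective and $\dim K=|I|-1$. Now \eqref{eq:half} gives $|I|-2\leq|I|/2$, that is, $|I|\leq4$.

Suppose $|I|=4$. Then $K$ has dimension three, and so has at least three facets. Each facet gives a different partition of $I$ into two pairs, and $d$ sums to zero on each pair. All three such partitions therefore occur, and $d_r=-d_s$ for all distinct $r,s\in I$. This is impossible for $d\neq0$.

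So $|I|=3$, and $K=N(\Lambda)$ has dimension two. The positive point $\Lambda$ lies in the relative interior of a face of $\mC$ of codimension two, and such a face lies in exactly two facets. Since no link is redundant, the links define distinct facets. Thus exactly two links $j,j'$ are saturated at $\Lambda$, and $K=\{\mu A_j+\nu A_{j'}:\mu,\nu\geq0\}$. By minimality of $I$, the three coordinates in $I$ are non-zero and pairwise distinct as functions on $K$. They must be $\mu$, $\nu$ and $\mu+\nu$. Hence $j$ and $j'$ cross.
\end{proof}

\begin{remark}
Case i) contains Theorem 6.1 and Corollary 6.1 of \cite{BWZ}. If every link has a route of its own, no link is redundant. Any two links with a common route then form a crossing bottleneck: give all routes a small bandwidth, and raise the local routes of these two links. Case i) also covers networks with no local traffic. An example is a ring of three or more links of unit capacity, with one route for each pair of adjacent links. Giving bandwidth $2/3$ to one route and $1/3$ to the others exhibits a crossing bottleneck. In a tree network, the route sets of any two links are nested or disjoint, so case ii) applies. That such networks give polymatroids is known, see \cite{BCSV17}.
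\end{remark}

\begin{remark}
Connectivity must be judged after redundant links have been deleted. Take two disjoint networks of type i), with exponents $1$ and $2$, and send all routes through one extra link of very large capacity. The result is connected and flow scalable. By Corollary \ref{cor:rigid}, neither part is a scaled polymatroid. So, as in the proof of Corollary \ref{cor:product}, the allocation is not weighted $\alpha$-fair.
\end{remark}

\section{Priorities and weighted $\alpha$-fairness}\label{sec:priority}
We now drop the assumption $\ell=0$. New allocations then appear. On a single link with two routes, the marginal utilities
\begin{equation}\label{eq:priority}
U_1'(x)=2+\frac1{1+x},\qquad U_2'(x)=\frac1{1+x}
\end{equation}
give the whole link to route $1$. This allocation is flow scalable but not weighted $\alpha$-fair. We show that priorities of this kind, given by a linear objective, are the only new feature.

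Let
\begin{equation*}
F=\{\Lambda\in\mC:\ell\cdot\Lambda=h_\mC(\ell)\},\qquad S=\{r\in\mR:\Lambda_r>0\text{ for some }\Lambda\in F\}.
\end{equation*}
Thus $F$ is the face of $\mC$ on which the throughput weighted by $\ell$ is greatest, and $S\neq\emptyset$ is the set of routes that it can serve. Writing $\Lambda_S$ for the restriction of $\Lambda$ to $S$, define
\begin{equation*}
\tilde\mC=\{z\in\bR_+^S:z\leq\Lambda_S\text{ for some }\Lambda\in F\},\qquad\tilde U_r(x)=U_r(x)-\ell_rx,\quad r\in S.
\end{equation*}
Since $F$ is compact and convex, $\tilde\mC$ is a capacity set on $S$. Each $\tilde U_r$ is strictly increasing and strictly concave, and its derivative vanishes at infinity. So Theorem \ref{thm:main}, applied to each component, decides whether $\tilde U$ is flow scalable on $\tilde\mC$. The next theorem therefore completes the classification.

\begin{theorem}\label{thm:general}
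Let $\mC$ be any capacity set, and let each $U_r$ be increasing and strictly concave. The following are equivalent.
\begin{itemize}
\item[i)] $U$ is flow scalable on $\mC$.
\item[ii)] $\tilde U$ is flow scalable on $\tilde\mC$, and
\begin{equation}\label{eq:box}
h_\mC(p)=h_F(p)\qquad\text{for all }p\in\prod_{r\in\mR}(\ell_r,u_r).
\end{equation}
\end{itemize}
When these hold, $\Lambda(y)\in F$ and $\Lambda_S(y)$ is the allocation of $\tilde U$ on $\tilde\mC$. In particular, it is weighted $\alpha$-fair on each component of $\tilde\mC$, with an exponent that may depend on the component.
\end{theorem}
\begin{proof}
Assume ii). We have $u_r<\infty$ for $r\notin S$. Otherwise we could let $p_r\to\infty$ in \eqref{eq:box}, which sends the left side to infinity and leaves the right side fixed. In particular, $U_r(0)$ is finite for these routes.

Fix a positive $y$. Let $\Lambda_S$ be the allocation of $\tilde U$ on $\tilde\mC$ in state $y_S$, and extend it by zero to a vector $\Lambda$. The functions $\tilde U_r$ are strictly increasing, so $\Lambda_S$ is a maximal element of $\tilde\mC$, and hence $\Lambda\in F$. By Corollary \ref{cor:product} a), $\Lambda_S$ is positive. So there is a normal vector $\tilde p$ of $\tilde\mC$ at $\Lambda_S$ that satisfies \eqref{eq:kkt} for $\tilde U$. Put $p_r=\ell_r+\tilde p_r$ for $r\in S$ and $p_r=u_r$ for $r\notin S$. For $\Lambda'\in F$ we have $p\cdot\Lambda'=h_\mC(\ell)+\tilde p\cdot\Lambda'_S$, so $p\cdot\Lambda=h_F(p)$. By continuity, \eqref{eq:box} holds at $p$. Concavity now gives, for all $\Lambda'\in\mC$,
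\begin{equation*}
U(y,\Lambda')-U(y,\Lambda)\leq p\cdot(\Lambda'-\Lambda)\leq0.
\end{equation*}
Thus $\Lambda(y)=\Lambda$. This proves i) and the last assertions of the theorem.

Conversely, assume i). For positive $y$ and positive $\Lambda'\in\mC$, we have $U(ay,\Lambda')\leq U(ay,\Lambda(y))$ for all $a>0$. If $\Lambda_r(y)=0$, then $U_r(0)$ is finite and the term of route $r$ on the right tends to zero with $a$. So, letting $a\downarrow0$ and using \eqref{eq:recession}, we get $\ell\cdot\Lambda'\leq\ell\cdot\Lambda(y)$. Hence $\Lambda(y)\in F$.

On $F$, the functions $U(y,\Lambda)$ and $\tilde U(y_S,\Lambda_S)$ differ by a finite constant. As each $\tilde U_r$ is increasing, $\Lambda_S(y)$ maximizes $\tilde U(y_S,\cdot)$ over all of $\tilde\mC$. Thus $\tilde U$ is flow scalable on $\tilde\mC$.

To prove \eqref{eq:box}, take $p\in\prod_r(\ell_r,u_r)$ and choose $x_r>0$ with $p_r\in\partial U_r(x_r)$. Given a positive $\Lambda'\in\mC$, put $y_r=\Lambda_r'/x_r$. Then
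\begin{equation*}
0\leq U(y,\Lambda(y))-U(y,\Lambda')\leq p\cdot(\Lambda(y)-\Lambda')\leq h_F(p)-p\cdot\Lambda'.
\end{equation*}
Positive points are dense in $\mC$, so $h_\mC(p)\leq h_F(p)$. The reverse inequality is clear.
\end{proof}

It follows that the other half of the range condition of \cite{BWZ} is also enough for their conjecture. Example \eqref{eq:priority} shows that the two halves cannot both be dropped.

\begin{corollary}
Let $\mC$ be irreducible, and suppose that $U_r'(x)\to\infty$ as $x\downarrow0$ for every $r\in\mR$. Then $U$ is flow scalable on $\mC$ iff its allocation is weighted $\alpha$-fair.
\end{corollary}
\begin{proof}
Weighted $\alpha$-fair allocations are flow scalable. Conversely, let $U$ be flow scalable. Every positive vector has a multiple in $\prod_r(\ell_r,\infty)$. So, by \eqref{eq:box}, homogeneity and continuity, $h_\mC=h_F$ on $\bR_+^\mR$. Taking $p=e_r$ shows that $S=\mR$. Then $h_{\tilde\mC}=h_F=h_\mC$ on $\bR_+^\mR$, and \eqref{eq:regular} gives $\tilde\mC=\mC$. Now apply Theorem \ref{thm:general}.
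\end{proof}

Finally, one capacity set suffices to single out the weighted $\alpha$-fair utility functions, with no condition on $\ell$ or $u$.

\begin{corollary}\label{cor:ball}
Let $|\mR|\geq2$ and $\mC=\{\Lambda\geq0:\sum_r\Lambda_r^2\leq1\}$. A network utility function with increasing, strictly concave summands is flow scalable on $\mC$ iff it is weighted $\alpha$-fair.
\end{corollary}
\begin{proof}
Only necessity needs proof, so let $U$ be flow scalable. If $\ell\neq0$, then $F$ is a single point and $h_F$ is linear. But $h_\mC(p)=|p|$ for $p\geq0$, which is not linear on any open set. So \eqref{eq:box} forces $\ell=0$.

Every positive vector is a regular normal, so $\mC$ is irreducible. Given $q$ and $\kappa$, choose a positive $n$ such that no ratio $(n_r/\kappa_r)/(n_s/\kappa_s)$ with $r\neq s$ is an integer power of $q$. There is a neighbourhood of $n$ on which $d\cdot p$ has constant sign for every $d\in E(q,\kappa)$. So \eqref{eq:exchange} cannot describe the ray $\bR_+n$, and $\mC$ is not an exchange set. By Theorem \ref{thm:main}, $U$ is weighted $\alpha$-fair.
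\end{proof}

\begin{remark}
The hypotheses of Theorems 5.1 and 7.1 of \cite{BWZ} each imply flow scalability on every capacity set. Corollary \ref{cor:ball} obtains the same marginal utilities from flow scalability on one set, without differentiability and without access scalability. Only the additive constants in the $U_r$ are left free, and no allocation can detect those.
\end{remark}

\end{document}
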